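# Tight Bounds for Extracting Topic Spaces from Hashed Terms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent Semantic Indexing (LSI) describes the topics of a collection by the leading left singular vectors of its term-document matrix. Gollapudi and Panigrahy proposed hashing each term instead, and asked whether Locality-Sensitive Hashing (LSH) yields a good low-rank approximation. We determine how long the sketches of the terms must be for this purpose. Let $A$ have $l$ rows, one per term, scaled so that $\|A\|_F^2=l$. Each row is sketched separately, and from the sketches we want an $r$-dimensional topic space whose squared error exceeds that of LSI by at most $\epsilon\|A\|_F^2$. If all terms use the same sketching function, as in LSH, then $\Theta(r/\epsilon^2)$ bits per term are necessary and sufficient. If terms may use different functions, the optimal average number of bits per term is

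$$\Theta\left(\frac r\epsilon+\frac{r^2}{l\epsilon^2}\log\frac lr\right).$$

Thus LSH can be improved by a factor of order $1/\epsilon$ on large vocabularies, and by no more. The lower bounds assume $r\ge2$, $l\ge4r$, $\epsilon$ below an absolute constant, and $\Omega(r/\epsilon^2)$ documents. They hold for arbitrary sketches with shared randomness, even on scaled 0/1 matrices.

**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Clustering, Hashing

**General Terms:** Algorithms, Theory

**Keywords:** Latent Semantic Indexing, Locality-Sensitive Hashing, Low-Rank Approximation, Lower Bounds

## 1. INTRODUCTION

A topic can be viewed as a weighted set of terms, and a family of $r$ topics as an $r$-dimensional subspace of the term space. Given an $l\times n$ term-document matrix $A$, LSI picks the subspace whose orthogonal projection $P$ minimizes $\|A-PA\|_F$. The resulting matrix is the best rank $r$ approximation $A_r$.

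Gollapudi and Panigrahy [13] offered a cheaper route to topics. They replace each term by a short list of min-hash values, and estimate the relationships between terms from these lists and the set sizes. They left open whether LSH can be shown to give an effective low-rank approximation of $A$. We study this question under the standard additive guarantee [12]: from the sketches alone, find a rank $r$ projection $P$ with

$$\|A-PA\|_F^2\le\|A-A_r\|_F^2+\epsilon\|A\|_F^2 .$$

A short calculation shows that $O(r/\epsilon^2)$ min-hash values per term suffice for 0/1 matrices. Our subject is how much better any other sketch can do.

LSH applies the same hash functions to every term, so two terms with identical rows store identical sketches. This is useful for comparing a pair of terms. For finding a topic it is wasteful, since many terms of one topic could instead store different parts of its description. The difficulty is that a term does not know how many others share its topic. We show that this uncertainty has a precise cost, which is the logarithm in our bound.

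### 1.1 Contributions of this Study

Let $r\ge2$ and $l\ge4r$, let $\epsilon$ be below an absolute constant, and let $n\ge3200r/\epsilon^2$. Scale $A$ so that $\|A\|_F^2=l$. We prove the following bounds.

| Sketches allowed | Optimal average size per term |
|---|---|
| Min-hash values and set sizes (0/1 data) | $\Theta(r/\epsilon^2)$ hash values |
| Any function common to all terms | $\Theta(r/\epsilon^2)$ bits |
| Any functions | $\Theta\big(r/\epsilon+\frac{r^2}{l\epsilon^2}\log\frac lr\big)$ bits |

The last line is the main result, and it hides only absolute constants. It equals $\Theta(r/\epsilon^2)$ when $l=O(r)$, and $\Theta(r/\epsilon)$ once $l\ge(r/\epsilon)\log(1/\epsilon)$. The upper bounds are Theorems 1 and 2 in Section 3. The lower bounds are Theorem 3 in Section 4.

### 1.2 Related Work

The closest upper bound is that of Cohen et al. [10]. They show that a common random projection of the rows to $O(r/\epsilon^2)$ real coordinates suffices, even for relative error. Our lower bound shows that this is optimal up to the word size among all common sketching functions, linear or not. Our second method improves on it for additive error.

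The quantity $lr/\epsilon$ is familiar from other models. Sarlós [21] showed that $O(r/\epsilon)$ random combinations of the columns span a good solution, which is then selected by returning to $A$. Boutsidis, Woodruff and Zhong [7] give a streaming algorithm with $O(lr/\epsilon+\mathrm{poly}(r/\epsilon))$ words, whose sketch adds up contributions from different rows. Woodruff [23] proves an $\Omega(lr/\epsilon)$ bit lower bound for relative error when documents arrive in a stream. These results do not determine the cost of sketching each term separately.

The closest lower bounds concern estimation when the features are split among parties. Hadar et al. [14] show that estimating one correlation to within $\epsilon$ takes $\Theta(1/\epsilon^2)$ bits. Rahmani, Yassaee and Aref [20] give bounds, tight up to logarithms, for estimating a whole covariance matrix. Our decoder need only return a nearly optimal subspace, and our bounds leave no logarithmic gap.

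We borrow several ideas. Method 1 combines the intersection estimate of [13] (see also [6, 18]) with a standard perturbation argument [11]. Method 2 uses random hyperplanes [9], padding to unit length [17], and linear reconstruction from sign bits [19]. Independent quantization noise was used for low-rank approximation in [1], and a separate random projection for each vector was used for covariance estimation in [5]. Our lower bound begins with an encoding argument in the spirit of [3, 16]. The way it sums over scales is modelled on entropy inequalities for priority encoding and multilevel diversity coding [2, 15, 24]. There, subsets of packets must reproduce prescribed data. Here no group of terms is required to reproduce anything, so the redundancy between sketches has to be derived.

## 2. MODELS AND PRELIMINARIES

The input is a real $l\times n$ matrix $A$ with rows $a_i$ and $\|A\|_F^2\le l$. This holds if the rows are normalized, and otherwise it is a matter of one global scale factor. Let $G=AA^T$.

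*Definition 1.* A *scheme* consists of a random seed $\omega$, functions $f_1,\dots,f_l$, and a decoder. Term $i$ stores the binary string $f_i(a_i,\omega)$. From these strings and $\omega$, the decoder returns an orthogonal projection $P$ of rank $r$ on $\mathbb R^l$. The scheme has *error* $\epsilon$ if, for every input, with probability at least $2/3$,

$$\|A-PA\|_F^2-\|A-A_r\|_F^2\le\epsilon l. \tag{1}$$

It has *size* $b\ge1$ if the total length of the strings never exceeds $lb$. It is *symmetric* if $f_1=\dots=f_l$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the sum of the singular values, and $\mathrm{top}_k(K)$ for the sum of the $k$ largest eigenvalues of $K$. The left side of (1), which we call the *excess*, equals $\mathrm{top}_r(G)-\mathrm{tr}(PG)$. For positive semidefinite $K$, $\mathrm{top}_k(K)$ is the maximum of $\mathrm{tr}(PK)$ over

$$\mathcal P_k=\{P:0\preceq P\preceq I,\ \mathrm{tr}P\le k\}.$$

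Every $P\in\mathcal P_k$ has $\|P\|_F\le\sqrt k$. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

We use two standard facts.

**(F1)** The signs of two jointly Gaussian standard variables with correlation $\beta$ have correlation $\frac2\pi\arcsin\beta$ (see [9]).

**(F2)** There is a constant $\kappa\ge1$ such that a matrix of independent uniform signs, with larger dimension $N$, has norm at most $\kappa\sqrt N$ with probability at least $1-0.01/N$ [22, Theorem 4.4.5].

### 2.1 Overview of our approach

Our algorithm projects all terms to a common space of dimension $N$, where each term is hashed with its own random hyperplanes. A large $N$ preserves the geometry better, while a small $N$ makes the measurements of different terms more comparable. The right balance depends on the $r$-th eigenvalue of $G$, so we keep one layer for each of its possible scales.

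For the lower bound, we split the terms into groups with identical rows. We show that the sketches of two weakly correlated families of groups must have large mutual information. Doubling the group size would quadruple this information, unless sibling groups store redundant data. The available space only doubles, so redundancy must appear. It must do so at each of logarithmically many group sizes, and the redundancies add up to at most the total sketch length.

## 3. TOPIC SPACES VIA HASHING

### 3.1 Method 1: common hash functions

Suppose $A$ is an unscaled 0/1 matrix, and let $\mathcal D_i$ be the document set of term $i$. Each term stores $|\mathcal D_i|$ and $t$ independent min-hash values [8]. Let $\hat J_{ij}$ be the fraction of values on which terms $i$ and $j$ agree, and set

$$\hat G_{ij}=\frac{\hat J_{ij}}{1+\hat J_{ij}}\,(|\mathcal D_i|+|\mathcal D_j|),$$

with $\hat G_{ij}=0$ if either set is empty. The decoder returns the projection onto the top $r$ eigenvectors of $\hat G$.

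**THEOREM 1.** *Let $0<\epsilon\le1$. For 0/1 matrices, $t\ge24r/\epsilon^2$ min-hash values give excess at most $\epsilon\|A\|_F^2$ with probability at least $2/3$. For real matrices there is a symmetric scheme with error $\epsilon$ and size $O(r/\epsilon^2)$.*

**PROOF.** If $P^*$ is optimal for $G$, the excess is at most $\langle P^*-P,G-\hat G\rangle\le\sqrt{2r}\|G-\hat G\|_F$.

The formula for $\hat G_{ij}$ is exact when $\hat J_{ij}$ is replaced by the Jaccard coefficient $J_{ij}$. The map $x\mapsto x/(1+x)$ is 1-Lipschitz on $[0,1]$, and $J_{ij}$ is at most the ratio of the smaller set size to the larger. Hence

$$E(\hat G_{ij}-G_{ij})^2\le J_{ij}(|\mathcal D_i|+|\mathcal D_j|)^2/t\le4|\mathcal D_i||\mathcal D_j|/t .$$

So $E\|\hat G-G\|_F^2\le4\|A\|_F^4/t$, and Markov's inequality gives the first claim.

For real rows, store the signs against $t$ common random hyperplanes. Also store $|a_i|$, rounded down to a multiple of $1/\sqrt t$, in unary. The average length is at most $t+\sqrt t+1$. Estimate $G_{ij}$ by the product of the rounded norms and $\cos(\pi\phi_{ij})$, where $\phi_{ij}$ is the fraction of differing signs. Rounding contributes at most $2l/\sqrt t$ to the Frobenius error. By (F1), $\pi\phi_{ij}$ is an unbiased estimate of the angle, with variance at most $\pi^2/(4t)$. Thus $E\|\hat G-G\|_F^2\le16l^2/t$, and $t\ge96r/\epsilon^2$ suffices. $\square$

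### 3.2 Method 2: separate hash functions

Let $w_i=\max(1,\lceil|a_i|^2\rceil)$, so that $\sum_iw_i\le2l$. The length of the sketch of term $i$ will be a fixed multiple of $w_i$, so the decoder knows $w_i$. The sketch consists of independent layers of the following kind.

---

**Algorithm 1** LAYER$(N,t)$

1. Draw an $n\times N$ matrix $\Gamma$ with independent $\mathcal N(0,1/N)$ entries, common to all terms.
2. Term $i$ computes $x_i=\Gamma^Ta_i$. It sets $\tilde x_i=x_i$ if $|x_i|\le2\sqrt{w_i}$, and $\tilde x_i=0$ otherwise. It appends one coordinate to $\tilde x_i/(2\sqrt{w_i})$ to obtain a unit vector $v_i$.
3. Term $i$ stores $\xi=\mathrm{sign}\langle\gamma,v_i\rangle$ for $2tw_i$ standard Gaussian vectors $\gamma$, drawn from the seed independently for each term.
4. The decoder averages $\sqrt{2\pi w_i}\,\xi\gamma$ over the first half of these vectors and drops the last coordinate, obtaining $y_i$. It obtains $y_i'$ from the second half.
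5. Return $\hat G$, where $\hat G_{ij}=(\langle y_i,y'_j\rangle+\langle y'_i,y_j\rangle)/2$.

---

**LEMMA 1.** *Let $\lambda\ge N/t$ and $\Sigma=G+\lambda I$. There is a random symmetric matrix $Z$, equal to $\hat G-G$ except with probability $le^{-N/2}$, with the following properties.*

*(a) For all $u,v$, $\;E(u^TZv)^2\le C(u^T\Sigma u)(v^T\Sigma v)/N$.*

*(b) Let $\mathcal V$ be a fixed subspace of dimension at most $d$, where $d\ge1$. If $0<\eta\le1$ and $N\ge Cd/\eta^2$, then with probability at least $0.99$, $\;|u^TZu|\le\eta\,u^T\Sigma u$ for all $u\in\mathcal V$.*

**PROOF.** Put $e_i=y_i-\tilde x_i$ and $e'_i=y'_i-\tilde x_i$. Define $G+Z$ by step 5, using $x_i+e_i$ and $x_i+e_i'$ in place of $y_i$ and $y_i'$. Since $\Pr[\chi^2_N>4N]\le e^{-N/2}$, we have $G+Z=\hat G$ with the stated probability.

Given $\Gamma$, the vectors $e_i,e'_i$ are independent. They have mean zero, because $E[\xi\gamma]=\sqrt{2/\pi}\,v_i$. Every linear form in $\xi\gamma$ has the absolute value of a Gaussian, and so is sub-Gaussian after centering [22, Sections 2.5–2.6]. Averaging $tw_i$ copies gives $E[e^{\langle v,e_i\rangle}\mid\Gamma]\le e^{C|v|^2/t}$ for every $v$.

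Fix $u$ with $u^T\Sigma u=1$. Let $x=\sum u_ix_i$, $e=\sum u_ie_i$ and $e'=\sum u_ie_i'$. Then $x\sim\mathcal N(0,pI/N)$, where $p=u^TGu\le1$. Since $|u|^2\le1/\lambda\le t/N$, we have $E[\exp\langle v,e\rangle\mid\Gamma]\le\exp(C|v|^2/N)$, and likewise for $e'$. Now

$$u^TZu=(|x|^2-p)+\langle x,e+e'\rangle+\langle e,e'\rangle .$$

For $|s|\le cN$, each summand has moment generating function at most $\exp(Cs^2/N)$. For the first this is the usual $\chi^2$ bound. For the second, the function is at most $E\exp(Cs^2|x|^2/N)$, which is again a $\chi^2$ integral. For the third, let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^N$. Then

$$E\exp(s\langle e,e'\rangle)\le E\exp(Cs^2|e|^2/N)=E\exp\big(s\sqrt{2C/N}\langle\gamma,e\rangle\big)\le E\exp(2C^2s^2|\gamma|^2/N^2),$$

and the same bound applies. Hölder's inequality gives $E\exp(s\,u^TZu)\le\exp(Cs^2/N)$ for $|s|\le cN$.

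Taking $s=\pm c\sqrt N$ gives $E(u^TZu)^2\le C/N$, and (a) follows by polarization. Chernoff's bound gives $\Pr[|u^TZu|>\eta/2]\le2e^{-cN\eta^2}$. In the norm defined by $\Sigma$, the unit sphere of $\mathcal V$ has a $1/4$-net of at most $9^d$ points. The maximum of $|u^TZu|$ on the sphere is at most twice its maximum on the net, so a union bound proves (b). $\square$

The next lemma shows that a multiplicative perturbation does little harm, however large the leading eigenvalues are.

**LEMMA 2.** *Let $\Sigma$ be positive definite on a space of dimension greater than $r$, with $(r+1)$-th largest eigenvalue $\sigma$. Suppose $(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma$ with $\eta\le1/2$. If $P$ projects onto the top $r$ eigenvectors of $\hat\Sigma$, then $\mathrm{top}_r(\Sigma)-\mathrm{tr}(P\Sigma)\le4\eta r\sigma$.*

**PROOF.** Let $P^*$ be optimal for $\Sigma$, and let $\Pi$ project onto the sum of the ranges of $P$ and $P^*$. Both $\Pi-P$ and $\Pi-P^*$ are projections of rank at most $r$. By the choice of $P$, $\mathrm{tr}((\Pi-P)\hat\Sigma)\le\mathrm{tr}((\Pi-P^*)\hat\Sigma)$. Therefore

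$$\mathrm{tr}((\Pi-P)\Sigma)\le\frac{1+\eta}{1-\eta}\,\mathrm{tr}((\Pi-P^*)\Sigma).$$

Subtract $\mathrm{tr}((\Pi-P^*)\Sigma)$ from both sides. This trace is at most $r\sigma$, which gives the claim. $\square$

We now assemble the layers. Let $\delta=\epsilon l/(20r)$, and let $C_0$ be a sufficiently large constant.

---

**Algorithm 2** TOPICSPACE$(r,\epsilon)$

1. Obtain $\hat G_0$ from LAYER$(N_0,t_0)$, where $N_0=\lceil C_0l(1+1/\delta)\rceil$ and $t_0=\lceil N_0/\delta\rceil$.
2. Let $t_1=\lceil C_0l/\delta^2\rceil$. For each power of two $\lambda$ with $\max(1,\delta)\le\lambda\le2l/r$, obtain $\hat G_\lambda$ from LAYER$(\lambda t_1,t_1)$.
3. Let $\nu$ be the $r$-th largest eigenvalue of $\hat\Sigma=\hat G_0+\delta I$, and let $\theta=\max(\nu/4,3\delta)$. Let $\mathcal V$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue above $\theta$.
4. If $\dim\mathcal V\le r$, return any rank $r$ projection whose range contains $\mathcal V$.
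5. Let $\lambda$ be the least power of two that is at least $\max(1,\theta)$. Return the projection onto the top $r$ eigenvectors of $\hat G_\lambda$ compressed to $\mathcal V$. {If there is no such layer, return any rank $r$ projection.}

---

**THEOREM 2.** *For $r\ge1$, $l\ge4r$ and $0<\epsilon\le1$, Algorithm 2 is a scheme with error $\epsilon$ and size*

$$O\left(\frac r\epsilon+\frac{r^2}{l\epsilon^2}\log\frac lr\right).$$

*If every row has norm at most 1, all sketches have the same length.*

**PROOF.** Let $L$ be the number of layers in step 2. It is both $O(\log(l/r))$ and $O(\log(2/\epsilon))$. Term $i$ stores $2w_i(t_0+Lt_1)$ bits, and $t_0+Lt_1=O(l/\delta+Ll/\delta^2+L)$. This gives the size.

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $G$, with orthonormal eigenvectors $u_j$. Put $\sigma_j=\mu_j+\delta$ and $\Sigma=G+\delta I$. Every layer has $N\ge\sqrt{C_0l}$, so its exceptional probability in Lemma 1 is at most $0.01$. With probability at least $0.97$,

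$$\tfrac34\Sigma\preceq\hat\Sigma\preceq\tfrac54\Sigma
\qquad\text{and}\qquad
4\sum_{j\le r}\frac{|(\hat G_0-G)u_j|^2}{\sigma_j}\le r\delta. \tag{2}$$

The first statement is Lemma 1(b). For the second, Lemma 1(a) gives $E|Zu_j|^2/\sigma_j\le C\,\mathrm{tr}\Sigma/N_0\le C\delta/C_0$, and we apply Markov's inequality. Fix an outcome of step 1 that satisfies (2).

*The space $\mathcal V$ contains a good solution.* Let $Q$ project onto $\mathcal V^\perp$. Suppose $j\le r$ and $\sigma_j\ge6\delta$. Since $\nu\le\frac54\sigma_j$, we have $\theta\le\sigma_j/2$. As $Q$ commutes with $\hat\Sigma$,

$$\sigma_j|Qu_j|\le|\hat\Sigma Qu_j|+|(\hat G_0-G)u_j|\le\tfrac12\sigma_j|Qu_j|+|(\hat G_0-G)u_j| .$$

Hence $\mu_j|Qu_j|^2\le4|(\hat G_0-G)u_j|^2/\sigma_j$. Every other $j\le r$ has $\mu_j\le5\delta$. By (2),

$$\|QA_r\|_F^2=\sum_{j\le r}\mu_j|Qu_j|^2\le6r\delta .$$

The matrix $(I-Q)A_r$ has rank at most $r$ and columns in $\mathcal V$. Its squared distance from $A$ is $\|A-A_r\|_F^2+\|QA_r\|_F^2$. So projecting onto its column space has excess at most $6r\delta$. This settles the case of step 4.

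*Step 5 finds a good solution in $\mathcal V$.* If the $j$-th eigenvalue of $\hat\Sigma$ exceeds $\theta$, then $\mu_j>\frac45\theta-\delta>\theta/3$. Thus $\dim\mathcal V\le\min(l,3l/\theta)\le6l/\lambda$. From $\mu_r\le l/r$ we get $\theta\le l/r$, so layer $\lambda$ exists. We also have $\mu_r\le\frac43\nu\le6\lambda$.

This layer is independent of step 1. Apply Lemma 1(b) with $d=6l/\lambda$ and $\eta=\delta/(2\lambda)$. Its hypothesis holds because $\lambda t_1\ge C_0\lambda l/\delta^2=(C_0/24)\,d/\eta^2$. So with probability at least $0.98$, Lemma 2 applies to the compressions of $G+\lambda I$ and $\hat G_\lambda+\lambda I$ to $\mathcal V$. By interlacing, $\sigma\le\mu_r+\lambda\le7\lambda$. The additional excess is at most $28\eta r\lambda=14r\delta$, and the total is at most $20r\delta=\epsilon l$. $\square$

## 4. LOWER BOUNDS

Throughout this section $r\ge2$, $l\ge4r$, $n\ge3200r/\epsilon^2$, and $\epsilon$ is at most a small absolute constant $\epsilon_0$. Fix a scheme with error $\epsilon$. Let $k=r-1$, and let $m=k2^J$ be the largest number of this form, with $J\ge0$ an integer, such that $4m\le l$. Then $l<8m$. All entropies and mutual informations are in nats and are conditioned on the seed.

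### 4.1 From document sets to sign vectors

Let $n_0=\lceil1600k/\epsilon^2\rceil$. Given $y_1,\dots,y_{2m}\in\{\pm1\}^{n_0}$, we build a collection with $n_0$ pairs of documents. Term $i$ occurs in the first or the second document of each pair, according to the corresponding sign in $y_i$. Term $2m+i$ occurs in the other one. All remaining rows and columns are zero. We scale the matrix by $1/\sqrt{n_0}$, so that $\|A\|_F^2=4m\le l$. These are the only inputs we use.

Let $F_i(y_i)$ be the pair of sketches of terms $i$ and $2m+i$, and define

$$\mathcal H=\sum_{i=1}^{2m}H(F_i(y)),\qquad y\text{ uniform in }\{\pm1\}^{n_0}.$$

A string of length $s$ has a prefix-free encoding of length $2s+1$. Hence a scheme of size $b$ has $\mathcal H\le3lb$, and it suffices to bound $\mathcal H$ from below.

We say that sign vectors are *drawn from* a correlation matrix $\Lambda$ if their $n_0$ coordinates are obtained as the signs of $n_0$ independent $\mathcal N(0,\Lambda)$ vectors.

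**LEMMA 3.** *There is a rule that maps $F_1(y_1),\dots,F_{2m}(y_{2m})$ and $\omega$ to a matrix $P\in\mathcal P_k$, with the following property. Let the $y_i$ be drawn from any $\Lambda$, and let $K=\frac2\pi\arcsin[\Lambda]$ entrywise. Then with probability at least $0.65$,*

$$\mathrm{tr}(PK)\ge\mathrm{top}_k(K)-9\epsilon m. \tag{3}$$

**PROOF.** Let $\hat K_{ij}=\langle y_i,y_j\rangle/n_0$. Let $u$ be the normalized indicator of the first $4m$ terms, and let $W$ be the isometry $v\mapsto(v,-v,0)/\sqrt2$. Then $G=2m\,uu^T+W\hat KW^T$ and $W^Tu=0$, so $\mathrm{top}_r(G)\ge2m+\mathrm{top}_k(\hat K)$.

Run the decoder to obtain $P_0$. Put $\alpha=1-u^TP_0u\in[0,1]$ and $P_1=W^TP_0W$. Then $0\preceq P_1\preceq I$ and $\mathrm{tr}P_1\le k+\alpha$, so $P=\frac k{k+\alpha}P_1$ lies in $\mathcal P_k$. Since $\mathrm{tr}(P_1\hat K)\le2m$,

$$\mathrm{tr}(P\hat K)\ge\mathrm{tr}(P_1\hat K)-2m\alpha=\mathrm{tr}(P_0G)-2m .$$

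With probability at least $2/3$, this is at least $\mathrm{top}_k(\hat K)-8\epsilon m$.

Replacing $\hat K$ by $K$ on both sides costs at most $2\sqrt k\|\hat K-K\|_F$. By (F1), $E\|\hat K-K\|_F^2\le4m^2/n_0$. So the cost exceeds $\epsilon m$ with probability at most $0.01$. $\square$

We convert correlation into information by a standard inequality.

**LEMMA 4.** *Let $S$ be a uniform array of signs, independent of $\omega$. Let $Q$ be a function of a random variable $M$ and of $\omega$, with $\|Q\|_F^2\le v$ always. If $E\langle S,Q\rangle\ge a>0$, then $I(S;M)\ge a^2/(2v)$.*

**PROOF.** For an independent copy $S'$ of $S$ we have $Ee^{s\langle S',Q\rangle}\le e^{s^2v/2}$. The variational formula for relative entropy [4] gives $I(S;M)\ge sa-s^2v/2$ for $s>0$. Take $s=a/v$. $\square$

Call the indices $1,\dots,m$ *left* and the indices $m+1,\dots,2m$ *right*. We use subscripts $L$ and $R$ for the corresponding blocks of a matrix. Divide each side into $k$ *classes* of $2^J$ indices. For $0\le j\le J$, divide each class into consecutive *blocks* of $2^j$ indices.

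For a block $D$, let $F_D(y)=(F_i(y))_{i\in D}$ be its sketches when all its indices receive the same vector $y$. Define

$$E_j=\sum_{\text{left blocks }D\text{ of size }2^j}H(F_D(y)),\qquad y\text{ uniform},$$

and define $E'_j$ in the same way on the right. Both sequences are nonincreasing by subadditivity, and $E_0+E_0'=\mathcal H$. The drop $E_j-E_{j+1}$ measures the redundancy between sibling blocks.

### 4.2 Instances with one group size

Fix $q=2^s$ with

$$0\le s\le J,\qquad q\le1/(200\kappa\epsilon). \tag{4}$$

Call the blocks of size $g=2^{J-s}$ *groups*. Each side has $d=kq$ groups. We label them $(h,x)$, where $h\in[k]$ is the class and $x\in\{0,\dots,q-1\}$ is the position in the class. Set

$$\beta=\frac{200\epsilon}{\sqrt k},\qquad\rho=\frac2\pi\arcsin\beta\ge\frac\beta2,\qquad T=q\left\lfloor\frac1{\kappa^2\beta^2dq}\right\rfloor .$$

By (4) the floor is at least 1, so $\frac12\le\kappa^2\beta^2Td\le1$.

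We construct $T$ inputs for each side, such that all $T^2$ pairs of them form hard instances. For $a,a'\in[T]$, let $S^{aa'}$ be independent uniform $d\times k$ sign matrices, with rows indexed by group labels $p$. Let $S$ denote the whole array. Let $\tau^a$ be row $a\bmod q$ of a $q\times q$ Hadamard matrix. Define the $Td\times Td$ matrix

$$B_{(a,p),\,(a',(h,x))}=\beta\,S^{aa'}_{p,h}\,\tau^a_x .$$

Apply the normalized Hadamard transform to the index $x$. This turns $B$ into $\beta\sqrt q$ times a direct sum of $q$ uniform sign matrices of size $Tk\times Tk$. By (F2), with probability at least $0.99$ we have $\|B\|\le\kappa\beta\sqrt{Td}\le1$. Call $S$ *good* if $\|B\|\le1$, and otherwise reset $B$ to $0$.

Draw sign vectors $y_{a,p}$ and $y'_{a',p}$ from the correlation matrix

$$\begin{pmatrix}I&B\\B^T&I\end{pmatrix}.$$

The family $(y_{a,p})$ consists of independent uniform vectors and is independent of $S$. The same is true of the family $(y'_{a',p})$.

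For $z\in\{0,\dots,q-1\}$, with $\oplus$ denoting bitwise exclusive or, let

$$U^z=\big(F_{\text{left group }(h,\,x\oplus z)}(y_{a,(h,x)})\big)_{a,h,x}.$$

Define $V^z$ in the same way from the right groups and the vectors $y'$. The shift $z$ changes which group sketches which vector.

**LEMMA 5.** *For all $z$ and $z'$, $\;I(U^z;V^{z'}\mid S)\ge cTk^2/\epsilon^2$.*

**PROOF.** Fix $a,a'$. Give $y_{a,(h,x)}$ to every index in left group $(h,x\oplus z)$, and $y'_{a',(h,x)}$ to every index in right group $(h,x\oplus z')$. The sketches of this instance are contained in $(U^z,V^{z'})$. Let $P$ be the matrix that Lemma 3 computes from them.

Let $\Phi$ be the $m\times d$ matrix whose column $(h,x)$ is the normalized indicator of left group $(h,x\oplus z)$. Let $\Psi$ be the $m\times k$ matrix whose column $h$ equals $\tau^a_x/\sqrt{gq}$ on right group $(h,x\oplus z')$ and vanishes outside class $h$. Both matrices have orthonormal columns. Define

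$$Q^{aa'}=2\Phi^TP_{LR}\Psi .$$

Since $\|P-I/2\|\le1/2$, we have $\|Q^{aa'}\|\le1$. Hence $\|Q^{aa'}\|_F^2\le k$ and $|\langle S^{aa'},Q^{aa'}\rangle|\le\|S^{aa'}\|_*\le k\sqrt d$.

Condition on a good $S$. The matrices $K_{LL}$ and $K_{RR}$ are $g$ times the projections onto vectors that are constant on groups, and $K_{LR}=\rho g\sqrt q\,\Phi S^{aa'}\Psi^T$. Test $K$ on the vectors $(\Phi u,\Psi v)/\sqrt2$, where $(u,v)$ runs over the $k$ singular pairs of $S^{aa'}$. This gives

$$\mathrm{top}_k(K)\ge kg+\rho g\sqrt q\,\|S^{aa'}\|_* .$$

On the other hand, $\mathrm{tr}(PK)\le kg+\rho g\sqrt q\,\langle S^{aa'},Q^{aa'}\rangle$. So (3) implies

$$\langle S^{aa'},Q^{aa'}\rangle\ge\|S^{aa'}\|_*-\frac{9\epsilon\sqrt{kd}}\rho\ge\|S^{aa'}\|_*-0.09k\sqrt d .$$

This holds with probability at least $0.65$. The conditional expectation of the inner product is therefore at least $0.3\|S^{aa'}\|_*-0.09k\sqrt d$. If $S$ is not good, it is still at least $0.3\|S^{aa'}\|_*-1.3k\sqrt d$.

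The singular values $s_i$ of $S^{aa'}$ satisfy $\sum s_i^2=dk$ and $E\sum s_i^4=dk(d+k-1)\le2d^2k$. By Hölder's inequality, $E\|S^{aa'}\|_*\ge(dk)^{3/2}/\sqrt{2d^2k}=k\sqrt{d/2}$. Consequently

$$E\langle S^{aa'},Q^{aa'}\rangle\ge\big(0.3/\sqrt2-0.09-0.013\big)k\sqrt d\ge0.1k\sqrt d .$$

Apply Lemma 4 to all $T^2$ matrices together. It gives

$$I(S;U^z,V^{z'})\ge\frac{T^2kd}{200}\ge\frac{Tk}{400\kappa^2\beta^2}=\frac{cTk^2}{\epsilon^2}.$$

Finally, each of $U^z$ and $V^{z'}$ is by itself independent of $S$, so

$$I(U^z;V^{z'}\mid S)=H(U^z)+H(V^{z'})-H(U^z,V^{z'}\mid S)\ge I(S;U^z,V^{z'}).\qquad\square$$

### 4.3 Summing over group sizes

For $0\le j<J$, let $\Delta_j=(E_j-E_{j+1})+2(E'_j-E'_{j+1})$. These numbers are nonnegative, and their sum is at most $2\mathcal H$.

**LEMMA 6.** *For every $s$ satisfying (4),*

$$\frac{ck^2}{\epsilon^2}\le2^{-s}E_J+\sum_{i=0}^{s-1}2^{-i-1}\Delta_{J-s+i}. \tag{5}$$

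**PROOF.** We keep the construction of Section 4.2 and put $j=J-s$. For a dyadic interval $X\subseteq\{0,\dots,q-1\}$ of length $2^i$, let $U^X=(U^z)_{z\in X}$, and define $V^X$ likewise.

The groups $(h,x\oplus z)$ with $z\in X$ form one block of size $2^{j+i}$. Each such block arises from exactly $2^i$ labels $(h,x)$. The vectors $y_{a,p}$ are independent and uniform, even given $S$. Therefore

$$H(U^X\mid S)=T2^iE_{j+i}.$$

If $X_1,X_2$ are the halves of a dyadic interval of length $2^{i+1}$, it follows that

$$I(U^{X_1};U^{X_2}\mid S)=T2^{i+1}(E_{j+i}-E_{j+i+1}). \tag{6}$$

The same identities hold for $V$ and $E'$.

For any random variables, the chain rule gives $I(U_1,U_2;V)\ge I(U_1;V)+I(U_2;V)-I(U_1;U_2)$. Applying this on each side in turn gives

$$I(U_1,U_2;V_1,V_2)\ge\sum_{u,v\in\{1,2\}}I(U_u;V_v)-I(U_1;U_2)-2I(V_1;V_2). \tag{7}$$

Let $I_i$ be the minimum of $I(U^X;V^{X'}\mid S)$ over dyadic intervals $X,X'$ of length $2^i$. By (6), and by (7) conditioned on $S$,

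$$I_{i+1}\ge4I_i-T2^{i+1}\Delta_{j+i}.$$

Divide by $4^{i+1}$ and sum over $i<s$ to obtain

$$I_0\le4^{-s}I_s+T\sum_{i<s}2^{-i-1}\Delta_{j+i}.$$

The entropy formula gives $I_s\le T2^sE_J$, and Lemma 5 gives $I_0\ge cTk^2/\epsilon^2$. Dividing by $T$ proves (5). $\square$

Now sum (5) over all admissible $s$. The total coefficient of $E_J$ is at most 2, and that of each $\Delta_j$ is at most 1. So the right sides add up to at most $4\mathcal H$. The number of admissible $s$ is $1+\lfloor\log_2\min(2^J,1/(200\kappa\epsilon))\rfloor$, and $2^J>l/(8r)$. Hence

$$\mathcal H\ge c\,\frac{r^2}{\epsilon^2}\log\min\left(\frac lr,\frac1\epsilon\right). \tag{8}$$

### 4.4 Large vocabularies

The remaining part of the bound is the cost of locating each term relative to topics that the decoder already knows.

**LEMMA 7.** $\;\mathcal H\ge clr/\epsilon$.

**PROOF.** If $m<4\kappa^2k$, then $l=O(r)$ and (8) suffices. So assume $m\ge4\kappa^2k$. Now let $T=\lfloor1/(90\epsilon)\rfloor$, which is at least $4\kappa^2$.

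Let $S=(S^1,\dots,S^T)$ be a uniform $m\times Tk$ sign matrix, divided into $m\times k$ blocks. For each of the $n_0$ coordinates, draw a standard Gaussian $\gamma\in\mathbb R^{Tk}$. Let that coordinate of $y_i$ be $\mathrm{sign}((S\gamma)_i)$, for $i\le m$. Let that coordinate of $y'_{a,h}$ be $\mathrm{sign}(\gamma_{a,h})$. Instance $a\in[T]$ gives $y_i$ to left index $i$, and gives $y'_{a,h}$ to all of right class $h$.

Let $\Psi$ have the normalized class indicators as its columns, and put $\rho=\frac2\pi\arcsin(1/\sqrt{Tk})$. Given $S$, instance $a$ has

$$K_{LL}=\tfrac2\pi\arcsin\left[\frac{SS^T}{Tk}\right],\qquad K_{LR}=\rho\sqrt{\frac mk}\,S^a\Psi^T,\qquad K_{RR}=\frac mk\Psi\Psi^T .$$

For a correlation matrix $\Lambda$, the Schur product theorem applied to $\|\Lambda\|I-\Lambda$ shows that every positive integer entrywise power of $\Lambda$ has norm at most $\|\Lambda\|$. The Taylor coefficients of $\frac2\pi\arcsin$ are nonnegative and sum to 1. So by (F2), with probability at least $0.99$,

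$$\|K_{LL}\|\le\frac{\|S\|^2}{Tk}\le\kappa^2\max\left(\frac m{Tk},1\right)\le\frac m{4k}. \tag{9}$$

View $K$ as a Gram matrix of unit vectors. The $k$ distinct right vectors are orthonormal, and projecting all vectors onto their span gives $\mathrm{top}_k(K)\ge m+mk\rho^2$. Also $mk\rho^2\ge4m/(\pi^2T)\ge36\epsilon m$.

Let $P$ be given by Lemma 3. Put $x=\mathrm{tr}P_{LL}$ and $R=\sqrt{m/k}\,P_{LR}\Psi$. Since $P^2\preceq P$, we have $\|R\|_F^2\le mx/k$. With probability at least $0.64$, both (3) and (9) hold. In that case

$$m+\tfrac34mk\rho^2\le\mathrm{tr}(PK)\le\frac{mx}{4k}+\frac mk(k-x)+2\rho\langle S^a,R\rangle\le m-\tfrac34\|R\|_F^2+2\rho\langle S^a,R\rangle .$$

It follows that $R\ne0$ and, by the inequality of arithmetic and geometric means, that $\langle S^a,R\rangle\ge\frac34\sqrt{mk}\,\|R\|_F$.

Let $Q^a=R/\|R\|_F$, or $Q^a=0$ if $R=0$. We always have $\langle S^a,Q^a\rangle\ge-\sqrt{mk}$. Hence $E\langle S^a,Q^a\rangle\ge(0.48-0.36)\sqrt{mk}\ge0.1\sqrt{mk}$.

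Let $M$ consist of the left sketches and all the vectors $y'$. Lemma 4 gives $I(S;M)\ge Tmk/200$. The vectors $y'$ are independent of $S$, and each $y_i$ is uniform. So $I(S;M)\le\sum_{i\le m}H(F_i(y_i))\le\mathcal H$. $\square$

**THEOREM 3.** *There is an absolute constant $\epsilon_0>0$ such that the following hold for $r\ge2$, $l\ge4r$, $0<\epsilon\le\epsilon_0$ and $n\ge3200r/\epsilon^2$.*

*(a) Every scheme with error $\epsilon$ has size $\Omega\big(r/\epsilon+\frac{r^2}{l\epsilon^2}\log\frac lr\big)$.*

*(b) Every symmetric scheme with error $\epsilon$ has size $\Omega(r/\epsilon^2)$.*

*(c) Suppose a decoder receives the set sizes and $t$ min-hash values per term, computed with common permutations. If it attains excess at most $\epsilon\|A\|_F^2$ with probability at least $2/3$ on every 0/1 matrix, then $t=\Omega(r/\epsilon^2)$.*

*All three statements hold even if the inputs are restricted to scaled 0/1 matrices whose nonempty rows have equal size.*

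**PROOF.** (a) If $l/r\le1/\epsilon$, combine (8), Lemma 7 and $\mathcal H\le3lb$. Otherwise use in addition $\ln(l/r)\le\ln(1/\epsilon)+\epsilon l/r$. After multiplication by $r^2/\epsilon^2$, the last summand becomes $lr/\epsilon$, which Lemma 7 covers.

(b) In a symmetric scheme, all indices of a block produce the same sketches from the same vector. Hence $E_J=k\mathcal H/(2m)$. The case $s=0$ of (5) gives $\mathcal H\ge cmk/\epsilon^2$.

(c) This scheme is symmetric and satisfies (1) on our inputs, so again $\mathcal H\ge cmk/\epsilon^2$. The set sizes are constant on these inputs. Fix a permutation of the $2n_0$ documents in use. For uniform $y$, a term misses the first $j$ of them with probability at most $2^{-j}$. Its min-hash value therefore has a unary code of expected length at most 2. Thus $\mathcal H\le8mt$. $\square$

### 4.5 Remarks

*Relative error.* A scheme that guarantees $\|A-PA\|_F^2\le(1+\epsilon)\|A-A_r\|_F^2$ also satisfies (1), so Theorem 3 applies to it. Theorem 2 is proved only for additive error.

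*Other resources.* We count only the bits stored for the terms, and the seed is free. Algorithm 2 uses a polynomial number of arithmetic operations. We do not claim for it the running time of min-hashing, which is linear in the number of nonzero entries for each hash function.

## 5. CONCLUSIONS

The min-hash sketches of [13] determine a topic space of a 0/1 matrix that is as good as that of LSI, up to additive error $\epsilon\|A\|_F^2$. In the parameter range of Theorem 3 they need $\Theta(r/\epsilon^2)$ values per term, and every other common sketching function needs that order of bits. Giving each term its own hash functions saves a factor of up to order $1/\epsilon$. Theorems 2 and 3 determine this saving, up to a constant factor, for every vocabulary size $l\ge4r$.

Two questions remain. One is whether the optimal size can be reached in time nearly linear in the number of nonzero entries. The other is whether the same average size suffices for relative error.
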